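# Exact continuous relaxations of sparsity constraints with a dimension-free weight

Claude

*Autonomous unpublished manuscript*

**Abstract** We study least squares with unit-norm columns, under the constraint that the support belongs to a given family of sets. The family is closed under taking subsets, contains the singletons, and is not the whole power set. For the penalized $\ell_2-\ell_0$ problem, the convex envelope of the orthogonal case gives a relaxation that preserves the minimum for every matrix. For the $k$-sparse constraint this is known to fail. We determine for which constraints the construction can be repaired by a weight that does not depend on the dimension. The least weight that always preserves the minimum lies between $2\sqrt p$ and $2p^3$, where $p$ is the extendibility of the family, a parameter from the theory of greedy algorithms. It equals 2 exactly for matroids. The lower bound applies to every weakly convex penalty that vanishes on the feasible set. We then construct a comparable penalty, without a closed form, that also has no infeasible local minimizer. For intersections of matroids we give an explicit one. Finally, a sufficiently large lower restricted eigenvalue, with a suitable weight and noiseless data, rules out all spurious critical points and makes forward-backward splitting converge linearly from any starting point.

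**Keywords** inverse problems · $\ell_0$ problem · structured sparsity · exact relaxation · matroids

## 1 Introduction

Let $\Delta$ be a family of subsets of $[N]=\{1,\dots,N\}$. The problem studied here is

$$\min_{x\in\Sigma} f(x),\qquad f(x)=\tfrac12\|Ax-d\|^2,\qquad \Sigma=\{x\in\mathbb R^N:\operatorname{supp}x\in\Delta\},\tag{1}$$

where $A\in\mathbb R^{M\times N}$ has unit columns and $d\in\mathbb R^M$. The sets of size at most $k$ give the constrained $\ell_2-\ell_0$ problem. Other families describe regional budgets, active groups, or a minimal distance between sources. We first recall the main approaches.

*Greedy algorithms* Projected gradient methods for (1) have been analyzed under two-sided restricted isometry assumptions [3], including for matroid constraints [12]. For the $k$-sparse constraint, Beck and Eldar [6] showed that global minimizers are fixed points for a step that depends only on pairs of columns. In combinatorial optimization, Mestre [14] introduced $p$-extendible families, on which the greedy algorithm maximizes linear functions within a factor $p$.

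*Convex relaxations* The convex envelope of a squared norm under a support constraint is well understood [2, 11, 17]. It solves (1) when $A$ is orthogonal, but not in general.

*Exact continuous relaxations* The $CEL0$ penalty [19] is obtained from the convex envelope of $f+\lambda\|\cdot\|_0$ for an orthogonal matrix. It preserves the minimum for every $A$ and removes some local minimizers. Bechensteen, Blanc-Féraud and Aubert [5] asked whether the same steps work for the $k$-sparse constraint. They computed the corresponding penalty $Q$ and found that $f+Q$ is not always exact.

Carlsson [7] showed, for general non-convex terms, that exactness is restored by a weight $\gamma>\|A\|^2$. Conditions on the columns are given in [8] for the $k$-sparse case. The size of the weight matters, because the feasible critical points of $f+\gamma Q$ are the fixed points of projected gradient with step $1/\gamma$ (Lemma 2). At $\gamma=\|A\|^2$, the relaxation therefore keeps every point at which ordinary hard thresholding stops. Moreover $\|A\|^2\ge N/M$, whereas $CEL0$ has weight 1 in every dimension.

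*Contributions and outline* We characterize the constraints that have an exact relaxation with a dimension-free weight. A *claw* of $\Delta$ consists of disjoint sets $I$, $\{e\}$, $Y$ such that

$$I+e\in\Delta,\qquad I\cup Y\in\Delta,\qquad I+e+y\notin\Delta\quad\text{for all }y\in Y.$$

Let $p$ be the largest size of $Y$ in a claw. It is the extendibility of $\Delta$ in the sense of [14]. It equals 1 exactly for matroids, is at most 5 for a minimal distance in the plane, and equals $g$ for a bound on the number of active disjoint groups of size $g$.

Let $\gamma^*$ be the least weight for which $f+\gamma Q$ has the same minimum as (1), for all $M$, $A$ and $d$. The main result, proved in Section 2, is

$$2\sqrt p\ \le\ \gamma^*\ \le\ C_p:=\tfrac12\,p^2(1+\sqrt p)^2\ \le\ 2p^3.\tag{2}$$

The upper bound comes from a rounding of $x$, given by the stationary law of a Markov chain on $\Delta$.

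Section 3 concerns local minimizers. Already for $p=2$, the function $f+\gamma Q$ can have infeasible ones for every $\gamma<N$. We remove them with a new penalty lying between $Q$ and $C_pQ$. For intersections of matroids we give an explicit exact penalty, and the sharp bound $\gamma^*\le2r$ when each index is constrained by at most $r$ matroids.

Section 4 proves global convergence under a lower restricted eigenvalue assumption. It covers the functional of [5] when the smallest $3k$-sparse eigenvalue of $A^TA$ exceeds $1/2$. Section 5 applies the results to single-molecule localization microscopy.

*Notations and assumptions*

- $\Delta$ is closed under taking subsets, contains all singletons, and differs from $2^{[N]}$. A minimal set outside $\Delta$ gives a claw, so $p\ge1$.
- The columns $a_i$ have norm 1. Nonzero columns can always be rescaled, as in [5].
- $S+j=S\cup\{j\}$, $\mathbf 1_S$ is the indicator vector of $S$, and $u(S)=\sum_{i\in S}u_i$.
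- $\psi:\mathbb R^N\to\mathbb R$ is *$\gamma$-weakly convex* if $\psi+\frac\gamma2\|\cdot\|^2$ is convex. Then $\partial\psi(x)=\partial(\psi+\frac\gamma2\|\cdot\|^2)(x)-\gamma x$. A point $x$ is *critical* for $f+\psi$ if $-\nabla f(x)\in\partial\psi(x)$. Local minimizers are critical.
- $\psi$ is *$\ell_1$-weakly convex* if $t\mapsto\psi(y+tv)+\frac{t^2}2\|v\|_1^2$ is convex for all $y$ and $v$. Such a function is $N$-weakly convex, hence continuous.
- $x\in\Sigma$ is *$\gamma$-stationary* if it is a nearest point of $\Sigma$ to $x-\nabla f(x)/\gamma$.
- A penalty $\psi$ that vanishes on $\Sigma$ is *exact* if $f+\psi$ has the same global minimizers as (1) and all its local minimizers lie in $\Sigma$. These are then local minimizers of (1).

**Proposition 1** *Problem (1) attains its minimum $f^*$. The function $f^*-f$ is $\ell_1$-weakly convex and nonpositive on $\Sigma$.*

*Proof* The set $\Sigma$ is a finite union of subspaces, and $\|Av\|\le\|v\|_1$ for all $v$. □

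## 2 Convex envelope

Let $P=\operatorname{conv}\{\mathbf 1_S:S\in\Delta\}$. With the convention $1/0=+\infty$, define

$$Q(x)=\frac12\min_{u\in P}\sum_{i\in\operatorname{supp}x}x_i^2\Big(\frac1{u_i}-1\Big).\tag{3}$$

### 2.1 Preliminary results

The first two lemmas are known in various forms [7, 8, 11, 17]. We include their short proofs.

**Lemma 1**

1. *$Q$ is finite, continuous, nonnegative and 1-weakly convex. It vanishes exactly on $\Sigma$.*
2. *For each $x$ there is a random $Z\in\Sigma$ with $\mathbb EZ=x$ and $\mathbb E\|Z-x\|^2=2Q(x)$.*
3. *If $\psi$ is $\gamma$-weakly convex and nonpositive on $\Sigma$, then $\psi\le\gamma Q$.*

*Proof* The compact set $P$ contains $\frac1N\mathbf 1_{[N]}$, so the minimum in (3) is finite and attained. The function $Q+\frac12\|\cdot\|^2$ is a partial minimum of the jointly convex function $\frac12\sum x_i^2/u_i$. It is therefore convex and continuous. Further, $Q(x)=0$ if and only if some $u\in P$ equals 1 on $\operatorname{supp}x$, which means $\operatorname{supp}x\in\Delta$.

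Let $u$ be optimal, and let $S\in\Delta$ be random with $\mathbb E\mathbf 1_S=u$. Put $Z_i=x_i/u_i$ on $S\cap\operatorname{supp}x$ and $Z_i=0$ elsewhere. This proves the second claim. Jensen's inequality for $\psi+\frac\gamma2\|\cdot\|^2$ and $Z$ proves the third. □

In particular, $f+Q$ is the convex envelope of (1) when $A^TA=I$. For the $k$-sparse constraint, $Q$ is thus the penalty of [5].

**Lemma 2** *Let $\gamma>0$, and let $\psi$ be $\gamma$-weakly convex and zero on $\Sigma$. Every critical point $x\in\Sigma$ of $f+\psi$ is $\gamma$-stationary. For $\psi=\gamma Q$ the converse holds.*

*Proof* Put $g=-\nabla f(x)$ and $h(y)=\langle g,y-x\rangle-\frac\gamma2\|y-x\|^2$. The point $x$ is critical if and only if $h\le\psi$. It is $\gamma$-stationary if and only if $h\le0$ on $\Sigma$. The first condition implies the second. For $\psi=\gamma Q$, Lemma 1 gives the converse. □

For $I\in\Delta$, let $B(I)=\{j\notin I:I+j\notin\Delta\}$ be the set of indices blocked by $I$.

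**Lemma 3**

1. *Let $I\subset S\in\Delta$, $e\notin S$ and $I+e\in\Delta$. There is $Y\subset S\setminus I$ with $|Y|\le p$ and $(S\setminus Y)+e\in\Delta$.*
2. *For all $I\in\Delta$ and $u\in P$,*
$$u(B(I))\le p\sum_{i\in I}(1-u_i).\tag{4}$$

*Proof* Choose a maximal $I'$ with $I\subset I'\subset S$ and $I'+e\in\Delta$. Then $I'$, $e$ and $Y=S\setminus I'$ form a claw, which proves the first claim.

It suffices to prove (4) for $u=\mathbf 1_T$ with $T\in\Delta$. Insert the elements of $I\setminus T$ into $T$ one at a time. By the first claim, each insertion can be made feasible by removing at most $p$ elements, none of them in $I$. The final set belongs to $\Delta$ and contains $I$, so it does not meet $B(I)$. Hence $|T\cap B(I)|\le p\,|I\setminus T|$. □

The first claim is the definition of a $p$-extendible family, and a largest claw shows that it fails with $p-1$. Mestre [14] proved that the 1-extendible families are exactly the matroids.

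The next lemma makes room for each absent index without removing any present index too often.

**Lemma 4** *Let $u\in P$ and $S\in\Delta$. There are random sets $Y_j\subset S$, for $j\notin S$, such that $|Y_j|\le p$, $(S\setminus Y_j)+j\in\Delta$, and*

$$\ell_i:=\sum_{j\notin S}u_j\,\mathbb P(i\in Y_j)\le p^2(1-u_i)\qquad\text{for all }i\in S.\tag{5}$$

*Proof* Let $\mathcal Y_j$ be the family of sets $Y\subset S$ with $|Y|\le p$ and $(S\setminus Y)+j\in\Delta$. It is nonempty by Lemma 3 with $I=\emptyset$. The attainable vectors $\ell$ form a compact convex set. If none satisfies (5), strict separation gives $w\in\mathbb R^S_{\ge0}$ such that

$$\sum_{j\notin S}u_j\min_{Y\in\mathcal Y_j}w(Y)>p^2\sum_{i\in S}w_i(1-u_i).\tag{6}$$

For $t\ge0$ let $I_t=\{i\in S:w_i>t\}$. Let $t_j$ be the least $t\ge0$ with $I_t+j\in\Delta$. Lemma 3 gives $Y\in\mathcal Y_j$ disjoint from $I_{t_j}$, so $w(Y)\le pt_j$. For $t<t_j$ we have $j\in B(I_t)$. By (4),

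$$\sum_{j\notin S}u_jt_j\le\int_0^\infty u(B(I_t))\,dt\le p\int_0^\infty\sum_{i\in I_t}(1-u_i)\,dt=p\sum_{i\in S}w_i(1-u_i).$$

This contradicts (6). □

### 2.2 The weighted envelope when $A$ is not orthogonal

The coordinates of the vector $Z$ in Lemma 1 may be strongly correlated, and $A$ can then amplify its variance by a factor $N$. We replace $Z$ by a rounding that has smaller inclusion probabilities and weak correlations. Lowering the inclusion probabilities is familiar from contention resolution [9]. Comparing expectations through a Markov generator is the idea of Barbour's approach to Stein's method [4].

**Theorem 1** *For every $x\in\mathbb R^N$ there is a random $X\in\Sigma$, taking finitely many values, with $\mathbb EX=x$ and the following property. Let $L\ge0$ and let $\psi$ be continuous. Suppose that $t\mapsto\psi(y+tv)+\frac{Lt^2}2\|v\|_1^2$ is convex for all $y$ and all $v$ supported on a union of two members of $\Delta$. Then*

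$$\psi(x)\le\mathbb E\psi(X)+L\,C_p\,Q(x).\tag{7}$$

*Proof* Let $u$ be optimal in (3). We divide the proof into three steps.

**1) The chain.** Define jump rates $\kappa(S,S')$ on $\Delta$, using the sets $Y_j$ and the numbers $\ell_i$ that Lemma 4 associates with $S$:

- for $j\notin S$, jump to $(S\setminus Y)+j$ at rate $u_j\,\mathbb P(Y_j=Y)$;
- for $i\in S$, jump to $S\setminus\{i\}$ at rate $p^2(1-u_i)-\ell_i\ge0$.

In every state, an absent index $i$ enters at total rate $u_i$, and a present index $i$ leaves at total rate $p^2(1-u_i)$. Put

$$r_i=u_i+p^2(1-u_i)\ge1,\qquad \pi_i=u_i/r_i.$$

Then

$$\sum_{S'}\kappa(S,S')(\mathbf 1_{S'}-\mathbf 1_S)_i=r_i(\pi-\mathbf 1_S)_i.\tag{8}$$

Let $S$ follow a stationary law of this finite chain. For every function $F$ on $\Delta$,

$$\mathbb E\sum_{S'}\kappa(S,S')\big(F(S')-F(S)\big)=0.\tag{9}$$

By (8) and (9), $\mathbb E\mathbf 1_S=\pi$. The mean rates at which $i$ enters and leaves are therefore both equal to $r_i\pi_i(1-\pi_i)$.

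Put $w_i=x_i/\pi_i$ on $\operatorname{supp}x$ and $w_i=0$ elsewhere. Define $X_i=w_i(\mathbf 1_S)_i$. Then $X\in\Sigma$, $\mathbb EX=x$, and

$$\sum_iw_i^2\pi_i(1-\pi_i)=p^2\sum_{i\in\operatorname{supp}x}x_i^2\,\frac{1-u_i}{u_i}=2p^2Q(x).\tag{10}$$

**2) A path from $X$ to $x$.** Convolution with a smooth, compactly supported probability density preserves the assumption on $\psi$. Since (7) involves finitely many values of $\psi$, we may suppose that $\psi$ is smooth. Define

$$y_t(S)_i=x_i+e^{-r_it}w_i(\mathbf 1_S-\pi)_i,\qquad v_t(S,S')=y_t(S')-y_t(S).$$

We have $y_0(S)=X$ and $y_t(S)\to x$ as $t\to\infty$. By (8),

$$\frac d{dt}y_t(S)=\sum_{S'}\kappa(S,S')\,v_t(S,S').$$

The vector $v_t$ is supported on $S\cup S'$, so

$$\langle\nabla\psi(y_t(S)),v_t\rangle\le\psi(y_t(S'))-\psi(y_t(S))+\tfrac L2\|v_t\|_1^2.$$

Multiply by $\kappa(S,S')$, sum over $S'$ and take expectations. The differences of $\psi$ cancel by (9), which leaves

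$$\frac d{dt}\mathbb E\psi(y_t(S))\le\frac L2\,\mathbb E\sum_{S'}\kappa(S,S')\|v_t\|_1^2.\tag{11}$$

**3) The cost of the jumps.** In one jump, at most one index enters and at most $p$ leave. The Cauchy–Schwarz inequality gives

$$\|v_t\|_1^2\le(1+\sqrt p)\Big(\sum_{i\in S'\setminus S}w_i^2e^{-2r_it}+\sqrt p\sum_{i\in S\setminus S'}w_i^2e^{-2r_it}\Big).$$

With the mean rates of step 1, the right-hand side of (11) is at most

$$\frac L2(1+\sqrt p)^2\sum_ir_i\pi_i(1-\pi_i)\,w_i^2e^{-2r_it}.$$

By (10), its integral over $[0,\infty)$ is $\frac L4(1+\sqrt p)^2\cdot2p^2Q(x)=LC_pQ(x)$. □

We turn to the lower bound.

**Lemma 5** *Let $I,U,V$ be disjoint, with $U$ and $V$ nonempty and $I\cup U,\ I\cup V\in\Delta$. Suppose that no member of $\Delta$ containing $I$ meets both $U$ and $V$. If $0<\gamma<2\sqrt{|U||V|}$, there are $A$ and $d$ for which a global minimizer of (1) is not $\gamma$-stationary.*

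*Proof* Choose $\theta\in(0,\pi/2)$ with $\gamma<2\sqrt{|U||V|}\cos^2\theta$. In $\mathbb R^2\times\mathbb R^{[N]\setminus(U\cup V)}$ take

$$a_i=\begin{cases}(\cos\theta,\sin\theta;0)&i\in U,\\(-\cos\theta,\sin\theta;0)&i\in V,\\(0,0;\mathbf 1_{\{i\}})&\text{otherwise,}\end{cases}\qquad d=(0,1;\mathbf 1_I).\tag{12}$$

Let $y\in\Sigma$. If $\operatorname{supp}y$ does not contain $I$, then $f(y)\ge\frac12$. Otherwise the support misses $U$ or $V$, and $f(y)\ge\frac12\cos^2\theta$. Hence

$$x=\mathbf 1_I+\frac{\sin\theta}{|U|}\mathbf 1_U$$

is a global minimizer, since $f(x)=\frac12\cos^2\theta$.

We have $g=-\nabla f(x)=2\sin\theta\cos^2\theta\,\mathbf 1_V$. The distance from $x+g/\gamma$ to $x$ is $2\sqrt{|V|}\sin\theta\cos^2\theta/\gamma$. Its distance to $\mathbf 1_I+g/\gamma\in\Sigma$ is $\sin\theta/\sqrt{|U|}$, which is smaller. □

**Theorem 2** *Let $\gamma^*$ be the least $\gamma\ge0$ such that $f+\gamma Q\ge f^*$ on $\mathbb R^N$, for all $M$, all $A$ with unit columns and all $d$.*

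1. *$2\sqrt p\le\gamma^*\le C_p$. In particular $\gamma^*=2$ if $\Delta$ is a matroid, and $\gamma^*\ge2\sqrt2$ otherwise.*
2. *For $\gamma>\gamma^*$, the function $f+\gamma Q$ and problem (1) have the same global minimizers.*
3. *For $0<\gamma<2\sqrt p$, there are $A$, $d$ and a global minimizer of (1) that is not a critical point of $f+\psi$ for any $\gamma$-weakly convex $\psi$ vanishing on $\Sigma$. Here $\psi$ may depend on $A$ and $d$.*

*Proof* Apply Theorem 1 to $\psi=f^*-f$ with $L=1$. By Proposition 1 we obtain $f^*-f\le C_pQ$, so $\gamma^*\le C_p$.

A largest claw satisfies the assumptions of Lemma 5 with $U=\{e\}$ and $V=Y$. Together with Lemma 2, this proves the third claim. If $f+\gamma Q\ge f^*$, every global minimizer of (1) minimizes $f+\gamma Q$ and is critical for it. Hence $\gamma^*\ge2\sqrt p$. The statement on matroids follows from $C_1=2$.

The second claim holds because $Q>0$ outside $\Sigma$. □

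The failure of the weight 1 observed in [5] thus occurs for every constraint considered here. It can be repaired by a bounded weight exactly when the claws are bounded.

## 3 A new relaxation

Theorem 2 concerns global minimizers. We first show that $\gamma Q$ can behave much worse for local ones.

### 3.1 An example on a cycle

Let $N=2n\ge4$. Let $\Delta$ consist of the subsets of a cycle of length $N$ that contain no two neighbors, so that $p=2$. Let $U$ and $V$ be the odd and the even indices, and write $y_U$, $y_V$ for the corresponding parts of a vector $y$.

Since $y_i^2/u_i\ge2z_iy_i-z_i^2u_i$, every $z\in\mathbb R^N$ satisfies

$$Q(y)+\tfrac12\|y\|^2\ge\langle z,y\rangle-\tfrac12\max_{S\in\Delta}\sum_{i\in S}z_i^2.$$

Let $y$ be close to a positive constant vector. Take

$$z=\lambda\Big(\frac{y_U}{\|y_U\|}+\frac{y_V}{\|y_V\|}\Big),\qquad\lambda=\|y_U\|+\|y_V\|.$$

Then $z$ is nearly constant. All members of $\Delta$ other than $U$ and $V$ have fewer than $n$ elements, so the maximum is $\lambda^2$. Therefore

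$$Q(y)\ge\|y_U\|\,\|y_V\|\ge y(U)\,y(V)/n.$$

Equality holds at constant vectors, as the choice $u_i=\frac12$ in (3) shows.

Now let $0<\gamma<N$, and use (12) with $I=\emptyset$ and $\gamma\le N\cos^2\theta$. With $\sigma=y(U)+y(V)$,

$$f(y)+\frac\gamma ny(U)y(V)=\frac12\Big(\cos^2\theta-\frac\gamma N\Big)\big(y(U)-y(V)\big)^2+\frac12(\sigma\sin\theta-1)^2+\frac{\gamma\sigma^2}{2N}.$$

The right-hand side is minimized at a positive constant vector. That vector is an infeasible local minimizer of $f+\gamma Q$.

### 3.2 The envelope for the $\ell_1$ norm

Proposition 1 suggests measuring curvature in the $\ell_1$ norm. We define

$$R(x)=\sup\{\psi(x):\psi\text{ is }\ell_1\text{-weakly convex and }\psi\le0\text{ on }\Sigma\}.\tag{13}$$

The proof below uses Perron's method, as in the description of convex envelopes by an obstacle problem [16].

**Theorem 3** *The function $R$ is continuous, and $Q\le R\le C_pQ$. For every $\gamma>1$, every $A$ with unit columns and every $d$, the penalty $\gamma R$ is exact. All local minimizers of $f+\gamma R$ are $\gamma C_p$-stationary.*

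*Proof* The function $Q$ is admissible in (13), because $\|v\|\le\|v\|_1$. Theorem 1 bounds every admissible function by $C_pQ$. Thus $R$ is finite and vanishes exactly on $\Sigma$. It is $\ell_1$-weakly convex as a supremum of such functions, and hence continuous.

By Proposition 1, $f^*-f\le R$. Since $R>0$ outside $\Sigma$, the global minimizers of $f+\gamma R$ are those of (1).

Suppose that $x\notin\Sigma$ minimizes $f+\gamma R$ on a closed ball centered at $x$. Take its radius $\delta$ so small that the ball does not meet $\Sigma$. With $\varepsilon=1-1/\gamma$, put

$$q(y)=R(x)+\frac{f(x)-f(y)}\gamma-\frac\varepsilon2\|y-x\|^2+\frac{\varepsilon\delta^2}4.$$

This function is $\ell_1$-weakly convex, since $\|Av\|^2/\gamma+\varepsilon\|v\|^2\le\|v\|_1^2$. In the ball, $q(y)<R(y)$ whenever $\|y-x\|^2>\delta^2/2$.

Define $\psi=\max(R,q)$ in the ball and $\psi=R$ outside it. Convexity on a line is a local property, so $\psi$ is admissible in (13). But $\psi(x)>R(x)$, a contradiction.

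Every local minimizer of $f+\gamma R$ therefore lies in $\Sigma$. Since $R\le C_pQ$ with equality on $\Sigma$, it is also a local minimizer of $f+\gamma C_pQ$. Lemma 2 gives the last claim. □

*Remark 1* If the condition on $\Sigma$ in (13) is replaced by $\psi\le\lambda\|\cdot\|_0$, the supremum is the $CEL0$ penalty. Indeed, $CEL0$ is admissible. Taking one-dimensional convex envelopes in one coordinate after another shows that it dominates every admissible function. The Euclidean and the $\ell_1$ constructions thus agree for the penalized problem, and it is the $\ell_1$ construction that remains exact for constraints, with any weight above 1.

**Corollary 1** *For any collection of families $\Delta$, in any dimensions, the following are equivalent.*

1. *The extendibility $p$ is bounded.*
2. *The weight $\gamma^*$ is bounded.*
3. *There is $\gamma$ such that each $\Delta$ has a continuous penalty which, for all $A$ with unit columns and all $d$, is exact and leaves only $\gamma$-stationary local minimizers.*
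4. *There is $\gamma$ such that, for each $\Delta$, all $A$ with unit columns and all $d$, the global minimizers of (1) are $\gamma$-stationary.*

*Proof* Theorems 2 and 3 show that 1 implies 2 and 3. Statement 2 implies 4 by Lemma 2, and 3 implies 4 directly. By Lemma 5, statement 4 forces $p\le\gamma^2/4$. □

### 3.3 An explicit relaxation for intersections of matroids

Formula (13) is not a method of computation. We now treat a large class of constraints with an explicit penalty. Let $\mathcal M_1,\dots,\mathcal M_m$ be the independent sets of loopless matroids on $E_1,\dots,E_m\subset[N]$. Let $Q_l$ be the function (3) associated with $\mathcal M_l$, and put

$$\Delta=\{S:S\cap E_l\in\mathcal M_l\text{ for all }l\},\qquad W(x)=\sum_{l=1}^mQ_l(x_{E_l}).\tag{14}$$

We use Edmonds' theorem [10]: the polytope of a matroid with rank function $\operatorname{rk}$ is $\{u\ge0:u(B)\le\operatorname{rk}B\text{ for all }B\}$.

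**Lemma 6** *Let $Q$ be the function (3) of a loopless matroid, and let $E=\operatorname{supp}x$. There are a partition of $E$ into classes $c$ and integers $T_c\ge1$ such that*

$$Q(y)\le\sum_c\frac{\|y_c\|_1^2}{2T_c}-\frac12\|y\|^2\tag{15}$$

*for all $y$ near $x$ with support $E$, with equality at $y=x$. If $E$ is dependent, some class has at least two elements.*

*Proof* Take an optimal $u$ that vanishes outside $E$. It is positive on $E$. Call $B\subset E$ *tight* if $u(B)=\operatorname{rk}B$. By submodularity, tight sets are closed under union and intersection. Every $i\in E$ lies in a tight set, since otherwise increasing $u_i$ would lower (3).

Put two indices in the same class if no tight set separates them. The class of $i$ is $B\setminus(B\cap B')$, where $B$ is the smallest tight set containing $i$ and $B'$ is the largest tight set avoiding $i$. Hence $T_c=u(c)$ is a positive integer.

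Every tight set is a union of classes. A small change of $u$ on $E$ that preserves all sums $u(c)$ therefore stays in the polytope. Optimality then gives $u_i=T_c|x_i|/\|x_c\|_1$ for $i\in c$. For $y$ near $x$, the choice $u_i'=T_c|y_i|/\|y_c\|_1$ is feasible and yields (15), with equality at $x$.

If all classes are singletons, then $u=\mathbf 1_E$ and $E$ is independent. □

The next proof moves mass between two coordinates, a device used in [1, 15] and, for one cardinality constraint, in [8]. The point here is that the move chosen for one matroid has nonpositive curvature for all the others.

**Theorem 4** *Let $\Delta$ and $W$ be given by (14).*

1. *If $\|a_i\pm a_j\|^2<2\gamma$ for all $i\ne j$, in particular if $\gamma>2$, then $\gamma W$ is exact. If $x\ge0$ is imposed in both problems, the condition with the minus sign is enough.*
2. *If each index lies in at most $r$ of the sets $E_l$, then $W$ is $r$-weakly convex and $\gamma^*\le2r$. For every $r$ this bound is attained.*

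*Proof* Let $\varepsilon\ge0$ satisfy $\|a_i\pm a_j\|^2+4\varepsilon<2\gamma$ for all $i\ne j$. Suppose that $x\notin\Sigma$ is a local minimizer of $f+\gamma W+\varepsilon\|\cdot\|^2$. Replace each $Q_l$ by its bound (15). Among vectors with the same support, $x$ remains a local minimizer.

For some $l$, one class contains two indices $i\ne j$. Let

$$v=\operatorname{sign}(x_i)\mathbf 1_{\{i\}}-\operatorname{sign}(x_j)\mathbf 1_{\{j\}}.$$

Along $v$, a class that contains both $i$ and $j$ contributes $-2$ to the second derivative of (15). A class that contains only one of them contributes $1/T_c-1\le0$. The total second derivative is at most $\|Av\|^2+4\varepsilon-2\gamma<0$, a contradiction.

The case $\varepsilon=0$ shows that all local minimizers of $f+\gamma W$ lie in $\Sigma$. For small $\varepsilon>0$, the perturbed function is coercive and its global minimizers lie in $\Sigma$. It is therefore at least $f^*$ everywhere. Letting $\varepsilon\to0$ gives $f+\gamma W\ge f^*$, which proves exactness. Under $x\ge0$ the same argument applies, with $v=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$.

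For the second claim, each $Q_l(x_{E_l})+\frac12\|x_{E_l}\|^2$ is convex, so $W$ is $r$-weakly convex. Lemma 1 gives $W\le rQ$, and the first claim gives $\gamma^*\le2r$.

Finally, let $[N]$ be the union of disjoint sets $U$ and $V$ of size $r$, and forbid each pair $\{i,j\}$ with $i\in U$, $j\in V$. Each index lies in $r$ matroids of rank one. Lemmas 2 and 5 give $\gamma^*\ge2r$. □

For the cycle of Section 3.1, the penalty $\gamma Q$ thus preserves the global minimizers as soon as $\gamma>4$, although it needs $\gamma\ge N$ to exclude infeasible local minimizers.

## 4 An algorithm for the relaxed problem

For $\rho>\gamma$, forward-backward splitting applied to $f+\gamma Q$ reads

$$x^{n+1}=\operatorname{prox}_{\gamma Q/\rho}\big(x^n-\nabla f(x^n)/\rho\big).\tag{16}$$

The proximal operator follows from (3) by minimizing first over $x$:

$$\operatorname{prox}_{\gamma Q/\rho}(y)_i=\frac{\rho u_iy_i}{\gamma+(\rho-\gamma)u_i},\qquad u\in\arg\max_{u\in P}\sum_i\frac{y_i^2u_i}{\gamma+(\rho-\gamma)u_i}.$$

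This is a concave maximization over $P$. It is tractable when linear optimization over $\Delta$ is, for example for matroids.

Theorem 1 also controls all critical points, feasible or not. The next lemma is a structured version of the transfer argument of Oliveira [18] and of Lecué and Mendelson [13], with Theorem 1 in place of Maurey's sampling. For an integer $s\ge1$, assume that

$$\|Ah\|^2\ge\beta\|h\|^2\quad\text{for all }h\text{ supported on a union of }s+1\text{ members of }\Delta.\tag{17}$$

No upper bound is assumed beyond the normalization of the columns.

**Lemma 7** *Under (17), all $x\in\mathbb R^N$ and $x^\star\in\Sigma$ satisfy*

$$\|A(x-x^\star)\|^2\ge\beta\|x-x^\star\|^2-\frac{2(1-\beta)C_p}s\,Q(x).$$

*Proof* Put $H=A^TA-\beta I$. On a union of two members of $\Delta$, this matrix is positive semidefinite with diagonal $1-\beta$. Hence $v^THv\le(1-\beta)\|v\|_1^2$ for $v$ supported there. Apply Theorem 1 to $\psi(y)=-\frac12(y-x)^TH(y-x)$ with $L=1-\beta$. It gives

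$$\mathbb E(X-x)^TH(X-x)\le2(1-\beta)C_pQ(x).$$

Let $\bar X$ be the average of $s$ independent copies of $X$. By (17),

$$0\le\mathbb E(\bar X-x^\star)^TH(\bar X-x^\star)=(x-x^\star)^TH(x-x^\star)+\frac1s\,\mathbb E(X-x)^TH(X-x).$$

Combining the two inequalities proves the lemma. □

**Theorem 5** *Assume (17) with $\beta>\tau:=C_p/(C_p+s)$. Let $d=Ax^\star+e$ with $x^\star\in\Sigma$, and put*

$$\gamma=2\tau,\qquad\mu=(\beta-\tau)\min(1,C_p/s),\qquad\nu=\max_{S,S'\in\Delta}\|(A^Te)_{S\cup S'}\|.$$

*Every critical point $x$ of $f+\gamma Q$ satisfies*

$$\|x-x^\star\|^2+2Q(x)\le\nu^2/\mu^2.$$

*For $\rho\ge2\|A\|^2$ and any $x^0$, the iterates (16) satisfy*

$$\|x^n-x^\star\|^2\le2(1+\mu/\rho)^{-n}\|x^0-x^\star\|^2+2\nu^2/\mu^2.$$

*In particular, if $e=0$, then $x^\star$ is the only critical point and (16) converges to it linearly.*

*Proof* For any $x$, put $v=x-x^\star$ and $D^2=\|v\|^2+2Q(x)$, with $D\ge0$. If $\eta\in\partial Q(x)$, weak convexity and $Q(x^\star)=0$ give

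$$\langle\eta,v\rangle\ge Q(x)-\tfrac12\|v\|^2.$$

With $Z$ as in Lemma 1,

$$\langle A^Te,v\rangle=\mathbb E\langle A^Te,Z-x^\star\rangle\le\nu\,\mathbb E\|Z-x^\star\|\le\nu D.$$

Let $\xi=\nabla f(x)+\gamma\eta$. Lemma 7 and the identity $(1-\tau)C_p/s=\tau$ yield

$$\langle\xi,v\rangle\ge(\beta-\tau)\Big(\|v\|^2+\frac{2C_p}sQ(x)\Big)-\nu D\ge\mu D^2-\nu D.\tag{18}$$

Taking $\xi=0$ proves the first claim.

We have $\rho\ge2>\gamma$, so (16) is well defined. The matrix $K=\rho I-A^TA$ has its eigenvalues in $[\rho/2,\rho]$. The optimality condition of (16) is

$$K(x^n-x^{n+1})\in\nabla f(x^{n+1})+\gamma\,\partial Q(x^{n+1}).$$

Put $b_n=(x^n-x^\star)^TK(x^n-x^\star)$. Expand $b_n$ around $x^{n+1}$ and apply (18) at that point:

$$b_n\ge b_{n+1}+2(\mu D^2-\nu D)\ge b_{n+1}+\mu D^2-\frac{\nu^2}\mu\ge\Big(1+\frac\mu\rho\Big)b_{n+1}-\frac{\nu^2}\mu.$$

Hence $b_n\le(1+\mu/\rho)^{-n}b_0+\rho\nu^2/\mu^2$. The bounds on the eigenvalues of $K$ finish the proof. □

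**Corollary 2** *For the $k$-sparse constraint, Theorem 5 applies to the functional $f+Q$ of [5] whenever $\|Ah\|^2\ge\beta\|h\|^2$ for all $3k$-sparse $h$, with $\beta>1/2$. The constant $1/2$ cannot be lowered uniformly in $k$.*

*Proof* Take $p=1$ and $s=2$, so that $\tau=1/2$ and $\gamma=1$.

For the second claim, let $0<\beta<1/2$ and $N=2k$. Choose $A$ with $A^TA=\beta I+(1-\beta)\mathbf 1\mathbf 1^T$. Split $[N]$ into sets $U$ and $V$ of size $k$, and take

$$d=A\mathbf 1_V,\qquad x=\alpha\mathbf 1_U,\qquad\alpha=\frac{(1-\beta)k}{\beta+(1-\beta)k}.$$

Then $-\nabla f(x)=\beta(1+\alpha)\mathbf 1_V$. For large $k$ we have $\beta(1+\alpha)<\alpha$, so $x$ is 1-stationary. By Lemma 2 it is a critical point, and it differs from $\mathbf 1_V$. □

The constant $1/2$ also appears in [8], at order $2k$, in a uniqueness result for local minimizers under further assumptions on $A$. Corollary 2 uses order $3k$, but covers all critical points and gives a global rate of convergence.

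## 5 Application to 2D single-molecule localization microscopy

In the model of [5], the indices are the pixels of a grid that is $L$ times finer than the camera grid in each direction. The column $a_i$ is the normalized image of an emitter at pixel $i$. There are $L^2$ times more columns than rows, so the general weight $\|A\|^2$ is at least $L^2$.

Suppose that at most $k<N$ emitters are active, and that active emitters are more than a distance $\delta$ apart. Write $i\sim j$ when two distinct pixels are at distance at most $\delta$. The function (3) of a forbidden pair is $|x_i||x_j|$. With $Q_k$ the penalty of [5], the penalty (14) becomes

$$W(x)=Q_k(x)+\sum_{i<j,\ i\sim j}|x_i||x_j|.$$

**Corollary 3** *For this constraint, $\gamma^*\le12$ for every grid, every $k$ and every $\delta$. If $x\ge0$ is imposed and $\langle a_i,a_j\rangle>0$ for all $i,j$, as for an untruncated Gaussian point spread function, then $W$ is exact with weight 1.*

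*Proof* A pixel is within distance $\delta$ of at most five points of a feasible support. Indeed, among six such points, two would be seen under an angle of at most $60^\circ$, and would then be within distance $\delta$ of each other.

Let $u$ be optimal in (3). Put $w_i=|x_i|/u_i$ on $\operatorname{supp}x$ and $w_i=0$ elsewhere. Let $S,S'\in\Delta$ be independent, with $\mathbb E\mathbf 1_S=\mathbb E\mathbf 1_{S'}=u$. If $i\in S$, $j\in S'$ and $i\sim j$, then $i\notin S'$ and $j\notin S$. Therefore

$$2\sum_{i<j,\ i\sim j}|x_i||x_j|=\mathbb E\sum_{i\in S,\ j\in S',\ i\sim j}w_iw_j\le\frac52\,\mathbb E\sum_{i\in S\triangle S'}w_i^2=10\,Q(x).$$

Also $Q_k\le Q$, so $W\le6Q$. Theorem 4 gives $\gamma^*\le12$. The second claim follows from Theorem 4 and $\|a_i-a_j\|^2<2$. □

Without the distance constraint, the second claim says that all local minimizers of $f+Q_k$ on $x\ge0$ are $k$-sparse. This agrees with the experiments of [5], where the final projection was never needed. Those experiments enforce positivity by a penalty and compute critical points, so the corollary does not cover them literally.

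## 6 Conclusion

For support constraints that are closed under taking subsets, a dimension-free exact relaxation exists if and only if the extendibility is bounded, in the sense of Corollary 1. The convex envelope of the orthogonal case then preserves the global minimizers with a bounded weight. The envelope for the $\ell_1$ norm also excludes infeasible local minimizers.

Two questions remain open. The worst growth of $\gamma^*$ is at least $2p$, by the example in Theorem 4, and at most $2p^3$; we have not determined the exponent. We also have no efficient way of evaluating $R$ for a general family. For intersections of matroids, the penalty $W$ can be used in its place.
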